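# Fundamental Limits of Multiple Sequence Reconstruction from Gapped Substrings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levick and Shomorony showed that $m=n^\alpha$ independent uniform binary sequences of length $n$ can be reconstructed from their pooled substrings of length $\sigma\log n$ when $\sigma>\max(2\alpha+1,\alpha+2)$. We ask how many symbols of each substring have to be read. A fixed number $d$ of gapped shapes, each reading at most $\beta\log n$ symbols and spanning at most $n/2$ positions, slide along the sequences, and we observe the set of words seen by each shape. We show that the threshold over all such designs is $\beta=\max\left(\frac{2\alpha}{d},\,\alpha+1+\frac{\alpha}{2d}\right)$. If multiplicities are also observed, it is $\max\left(\frac{2\alpha}{d},\,\alpha+1\right)$. Below the threshold, every design fails with high probability. Above it, explicit shapes of span at most $\sigma\log n$, for any $\sigma$ as before, allow polynomial-time reconstruction with high probability. In particular, gapped probes reach the counting bound $\beta=\alpha+1$ for a single sequence, but for $\alpha>0$ no fixed number of such shapes reaches it without multiplicities.

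## I. Introduction

Sequencing by hybridization (SBH) recovers a sequence by testing which of the $2^k$ words of length $k$, or $k$-mers, it contains. For a random binary sequence of length $n$, counting shows that $k$ must be at least about $\log n$, while repeats force $k$ to be about $2\log n$ [2], [3]. Frieze, Preparata and Upfal [4], [5] removed this loss with *gapped* probes, which read $k$ symbols at non-consecutive positions. For one sequence, a single well-chosen gap pattern reaches the counting bound.

Levick and Shomorony [1] studied the pooled version of the contiguous problem, which arises in metagenomics and DNA storage. There, the $k$-mers of $m=n^\alpha$ random sequences are mixed, and $k=\beta\log n$. They proved that reconstruction is feasible for $\beta>\max(2\alpha+1,\alpha+2)$ and infeasible for $\beta<\max(2\alpha+1,\alpha+\frac32)$. Both bounds are well above the counting bound, which is now $\beta=\alpha+1$.

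In this work, we determine how much of this difference gaps can recover. We keep the sources and the reconstruction criterion of [1], and optimize over which $k$ positions a probe reads. Table I summarizes the answer. For example, when $m=n$, contiguous probes need $k\approx3\log n$. The best single shape needs $k\approx2.5\log n$, or $k\approx2\log n$ if multiplicities are observed.

**Table I.** Thresholds on $\beta$ for uniform binary sources. The last row assumes that $d$ is fixed and that spans are at most $n/2$.

| Probes | Sets observed | Multiplicities observed |
|---|---|---|
| Contiguous, $\alpha\ge1$ [1] | $2\alpha+1$ | $2\alpha+1$ |
| Best single shape | $\max(2\alpha,\frac32\alpha+1)$ | $\max(2\alpha,\alpha+1)$ |
| Best $d\ge2$ shapes | $\alpha+1+\frac{\alpha}{2d}$ | $\alpha+1$ |

Our analysis shows that, for any $\beta>\alpha+1$, one shape recovers every source except for a bounded number of symbols at each end. The remaining cost comes from the ends. Each shape reads the last symbol of a source only once, and when there are many sources, some of these readings are masked by other sources.

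**Related work:** Herring [6] gave identifiability bounds for pooled contiguous reads, and [1] is the closest predecessor of this paper. We use its observation that the known length $n$ resolves repeats between sources. For *coded* collections, Yehezkeally, Marcovich and Yaakobi [7] showed that contiguous substrings of length about $\log(mn)$ support rate $1$. With two shapes and multiplicities, we reach the same exponent without coding.

The work on gapped SBH cited here concerns one sequence. It includes the periodic probes of [4], [5], randomized designs [8], and the optimization of gap placement [9]. The probes of [4], [5] read $\log n+O(1)$ symbols and have span of order $\log^2n$. For one sequence and any $\eta>0$, ours read at most $(1+\eta)\log n$ symbols, which is less precise, but have span at most $(2+\eta)\log n$. Our construction uses a set that contains a translate of every small set. Such *universal sets* were studied by Alon, Bukh and Sudakov [10].

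## II. Problem Setting and Main Results

Fix $\alpha\ge0$ and let $m=\lceil n^\alpha\rceil$. The sources $\mathbf x_1,\dots,\mathbf x_m$ are independent and uniform in $\{0,1\}^n$, and $\mathcal X=\{\mathbf x_1,\dots,\mathbf x_m\}$. Logarithms are in base $2$, $[a:b]$ is an integer interval, and "w.h.p." means with probability tending to $1$ as $n\to\infty$. Implicit constants may depend on all fixed parameters.

A *shape* is a finite set $S$ of nonnegative integers containing $0$. Its *weight* is $|S|$ and its *span* is $1+\max S$. The *window* of a string $\mathbf z$ at $a$ is the word
$$\mathbf z[a+S]=(\mathbf z[a+s])_{s\in S},$$
defined whenever all these positions belong to $\mathbf z$.

A *design* is a tuple of shapes $(S_1,\dots,S_d)$, with $d$ fixed. We observe $\mathcal Y=(\mathcal Y_1,\dots,\mathcal Y_d)$, where $\mathcal Y_t$ collects the $S_t$-windows of all the sources. In the *set model* $\mathcal Y_t$ is a set, and in the *count model* it is a multiset. The setting of [1] is the set model with $d=1$ and $S_1$ an interval.

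We say that $\mathcal Y$ *reconstructs* $\mathcal X$ if the sources are distinct and no other set of $m$ distinct length-$n$ strings produces $\mathcal Y$.

**Definition 1.** The pair $(\alpha,\beta)$ is *feasible with $d$ shapes* if there are designs, one for each $n$, with weights at most $\beta\log n$ and spans at most $n/2$, for which $\mathcal Y$ reconstructs $\mathcal X$ w.h.p.

Our main result determines the feasibility region up to its boundary. Let
$$
\beta^*=\begin{cases}\max\left(\frac{2\alpha}{d},\ \alpha+1+\frac{\alpha}{2d}\right)&\text{in the set model,}\\[1mm] \max\left(\frac{2\alpha}{d},\ \alpha+1\right)&\text{in the count model.}\end{cases}
$$

**Theorem 1.** *Fix $\alpha\ge0$ and $d\ge1$. In either model, the following hold.*

- *If $\beta>\beta^*$, then $(\alpha,\beta)$ is feasible with $d$ shapes. For every $\sigma>\max(2\alpha+1,\alpha+2)$, this is achieved by an explicit design with spans at most $\sigma\log n$, and a polynomial-time decoder outputs $\mathcal X$ w.h.p.*
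- *If $\beta<\beta^*$, then for all designs with weights at most $\beta\log n$ and spans at most $n/2$, the probability that $\mathcal Y$ reconstructs $\mathcal X$ tends to $0$. For $d=1$, no restriction on the span is needed.*

The set of windows of a shape of span at most $\ell$ is a function of the set of length-$\ell$ substrings. The first part therefore strengthens the inner bound of [1]: substrings of the same length still suffice after some of their symbols are erased. For $\alpha\ge1$, the best weight and the best span are attained together.

**Corollary 1.** *Let $\alpha\ge1$. In either model, some design with $d$ shapes, weights at most $\beta\log n$ and spans at most $\sigma\log n$ reconstructs $\mathcal X$ w.h.p. if $\beta>\beta^*$ and $\sigma>2\alpha+1$. No such design does so if $\beta<\beta^*$ or $\sigma<2\alpha+1$.*

Section III shows how to recover long contiguous substrings from gapped ones. Sections IV and V prove the inner and outer bounds. Two technical lemmas are proved in the appendices.

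## III. Recovering Contiguous Substrings

Fix constants $\epsilon,\sigma>0$. Throughout this section, $S$ is a shape of weight $k\ge(\alpha+1+\epsilon)\log n$ and span $\ell\le\sigma\log n$.

An *alignment* of a string $\mathbf z$ is a pair $(i,e)$ such that $\mathbf z[a+S]=\mathbf x_i[a+e+S]$ for some $a$. Accidental matches of this kind are the "fooling probes" of the SBH literature. The following lemma, proved in Appendix A, bounds the number of alignments for all short strings at once.

**Lemma 1.** *There is a constant $K=K(\epsilon,\sigma)$, independent of $S$, such that w.h.p. every binary string of length at most $2\ell$ has at most $K$ alignments.*

Let $q_1,\dots,q_K$ be fixed distinct primes. Put $Q=q_1\cdots q_K$ and $g=\ell-Q$, and define
$$U=\{s\in[0:\ell-1]: q_u\text{ divides }s\text{ for some }u\}\cup\{\ell-1\}.$$
Then $|U|\le\ell\sum_u1/q_u+K+1$, so large primes make $U$ an arbitrarily small fraction of the span.

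Consider the strings $\mathbf z$ of length $\ell+Q-1$ whose $Q$ windows are all windows of sources. Let $\mathcal W$ be the set of their central $(g+1)$-mers $\mathbf z[Q:\ell]$. There are $O(n^\sigma)$ strings to test, so $\mathcal W$ can be computed in polynomial time.

**Lemma 2.** *If $U\subseteq S$, then w.h.p. every word of $\mathcal W$ is a substring of a source, and $\mathcal W$ contains every $(g+1)$-mer of every $\mathbf x_i[Q:n-Q+1]$.*

*Proof.* The second claim follows by taking $\mathbf z$ to be a substring of $\mathbf x_i$. For the first, let $\mathbf z$ pass the test. By Lemma 1, we can list its alignments as $(i_u,e_u)$ for $u=1,\dots,K'$, with $K'\le K$.

Suppose that $\mathbf z[Q:\ell]$ is not a substring of any source. Then for each $u$ there is a position $p_u\in[Q:\ell]$ at which $\mathbf x_{i_u}[p_u+e_u]$ is undefined or differs from $\mathbf z[p_u]$. By the Chinese remainder theorem, some $a\in[1:Q]$ satisfies $a\equiv p_u\pmod{q_u}$ for all $u$. Since $0\le p_u-a\le\ell-1$, every $p_u$ lies in $a+U\subseteq a+S$. Hence none of the alignments matches the window $\mathbf z[a+S]$, a contradiction. ∎

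## IV. Inner Bound to Feasibility Region

Fix $\beta>\beta^*$ and $\sigma>\max(2\alpha+1,\alpha+2)$. We first describe the design, then recover the sources up to their ends, and finally recover the ends.

### A. The design

Choose constants $\epsilon>0$ and $\delta\ge0$ such that, with $\lambda=\alpha+1+\epsilon+(d-1)\delta$,
$$\beta^*<\alpha+1+\epsilon<\beta,\qquad 2\alpha<\lambda<\sigma,\qquad 2\epsilon\le\delta\le\alpha+1\ \text{ if }d\ge2.\tag{1}$$
To see that this is possible, take $\epsilon$ slightly above $\beta^*-\alpha-1$.

- For $d=1$, set $\delta=0$ and use $2\alpha\le\beta^*\le2\alpha+1<\sigma$.
- For $d\ge2$, first fix $\lambda$ strictly between $2\alpha+1$ and $\min(\sigma,2\alpha+2)$, and solve for $\delta$. Since $\beta^*-\alpha-1\le\alpha/(2d)$, we can arrange that $(2d-1)\epsilon\le\lambda-\alpha-1\le\alpha+1$. This gives both bounds on $\delta$.

In the set model, (1) implies $2d\epsilon>\alpha$.

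Let $\ell=\lfloor\sigma\log n\rfloor$, $b=\lceil(\alpha+1+\epsilon)\log n\rceil$ and $\Delta=\lceil\delta\log n\rceil$. Take $K$ from Lemma 1, and primes with $\sigma\sum_u1/q_u<\beta-(\alpha+1+\epsilon)$. For $t=1,\dots,d$, define
$$S_t=U\cup B_t,\qquad B_t=2Q+(t-1)\Delta+[0:b-1].$$
We call $B_t$ the *block* of $S_t$. For large $n$ we have $B_t\subseteq[2Q:\ell-2Q]$, and each $S_t$ has span $\ell$ and weight between $b$ and $\beta\log n$. We compute $\mathcal W$ from $\mathcal Y_1$ and work on the event of Lemma 2.

The *offset* of an equality $\mathbf x_i[a:a+h-1]=\mathbf x_j[c:c+h-1]$ is $c-a$. We will use the following facts, versions of which appear in [1]. A short proof is in Appendix B.

**Lemma 3.** *Two length-$h$ substrings at different places in the sources are equal with probability $2^{-h}$. For $i\ne j$, two such equalities between $\mathbf x_i$ and $\mathbf x_j$ hold together with probability $2^{-2h}$ if they have different offsets or involve disjoint intervals of $\mathbf x_i$.*

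### B. Recovering the cores

Let $G(\mathcal W)$ be the de Bruijn graph in which each word of $\mathcal W$ is an edge from its length-$g$ prefix to its length-$g$ suffix. The *core* of $\mathbf x_i$ is obtained by extending $\mathbf x_i[Q:n-Q+1]$ within $\mathbf x_i$, in both directions, for as long as its $(g+1)$-mers stay in $\mathcal W$.

A walk in $G(\mathcal W)$ is *full* if it runs from a node of in-degree $0$ to a node of out-degree $0$ and spells a string whose length is in $[n-2Q+2:n]$.

**Lemma 4.** *W.h.p., there are exactly $m$ full walks, and they spell the $m$ cores.*

*Proof.* Put $\rho=mn^22^{-g}$ and $\rho'=m^2n2^{-g}$. By the choice of $\sigma$, both tend to $0$ polynomially fast. Call the first $Q$ and last $Q$ $g$-mers of a source *marginal*. A *maximal repeat* is a pair of equal substrings, of length at least $g$, that cannot be extended in either direction. By Lemma 3 and the union bound, w.h.p. none of the following events occurs.

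- $\mathcal A_1$: a $g$-mer occurs twice in one source. This has probability at most $\rho$.
- $\mathcal A_2$: a marginal $g$-mer occurs in another source. This has probability at most $2Q\rho'$.
- $\mathcal A_3$: two sources share two maximal repeats. These have different offsets or are disjoint, so the probability is at most $\rho^2$.
- $\mathcal A_4$: two overlapping or coinciding $g$-mers of one source occur in two different other sources. Conditioning on the first source gives the bound $2g\,m^3n^32^{-2g}=2g\rho\rho'$.
- $\mathcal A_5$: in a cycle of $v\ge3$ distinct sources, each shares a $g$-mer with the next, and the two $g$-mers used in each source are disjoint. This has probability at most $\sum_{v\ge3}\rho^v$.

Consequently, the graph $F$ that joins two sources when they share a $g$-mer is a forest, and each edge of $F$ corresponds to one maximal repeat.

The first node of a core is marginal, so it occurs only once in the sources. By Lemma 2, an incoming edge would extend the core within its source, which is impossible. The same applies to the last node. Thus the cores give $m$ distinct full walks.

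Now take any full walk. Assign to each of its edges an occurrence in a source. A *jump* is a pair of consecutive edges whose occurrences are not consecutive. Choose an assignment with the fewest jumps.

By $\bar{\mathcal A}_1$, each jump crosses an edge of $F$. Two successive jumps $i\to j\to i$ would both lie in the single maximal repeat of $\mathbf x_i$ and $\mathbf x_j$. The edges between them could then be assigned to $\mathbf x_i$, removing both jumps. So the jumps form a non-backtracking walk in a forest, and the sources visited are distinct.

Suppose there are $v\ge1$ jumps. In the $u$th source visited, $u=0,\dots,v$, the walk runs from the $g$-mer at some position $a_u$ to the one at some position $a_u'$. A $g$-mer at a non-marginal position has both an incoming and an outgoing edge, so $a_0$ and $a_v'$ are marginal. Also, the length $g+\sum_u(a_u'-a_u)$ takes fewer than $2Q$ values. This leaves at most $(2Q)^3n^{2v-1}$ choices of positions.

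Since the sources are distinct, the $v$ equalities at the jumps have probability $2^{-gv}$. The probability that any such configuration exists is at most
$$(2Q)^3\sum_{v\ge1}m^{v+1}n^{2v-1}2^{-gv}=\frac{(2Q)^3\rho'}{1-\rho}\to0.$$

Finally, a full walk without jumps lies in one source and overlaps its core in more than $g$ positions. Neither can be extended, so they coincide. ∎

### C. Recovering the ends

A *candidate* for $i$ is an extension of the core of $\mathbf x_i$, by at most $Q-1$ symbols on each side, to total length $n$. There are $O(1)$ candidates, and the *true* one is $\mathbf x_i$ itself. We index a candidate so that the core keeps its positions in $\mathbf x_i$. The candidate then occupies $[1+e:n+e]$ for some $|e|<Q$, and it agrees with $\mathbf x_i$ on $[Q:n-Q+1]$.

Let $n'=n-\ell+1$. A *location* is a pair $(i,a)$ with $2-Q\le a\le n'+Q-1$. It is *outer* if $a<Q$ or $a>n'-Q+1$. Each source has $O(1)$ outer locations. We note two facts.

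- At a location that is not outer, every candidate has the same windows as the source.
- At every location, $a+B_t\subseteq[Q:n-Q+1]$. So the block of a window does not depend on the candidate.

A *$t$-link* is a pair of distinct locations $(i,a)$ and $(j,c)$, at least one of them outer, with
$$\mathbf x_i[a+B_t]=\mathbf x_j[c+B_t].$$
It is a *double link* if both locations are outer. Let $H$ be the graph on $[1:m]$ that joins two different sources when there is a link between them.

For adjacent $i$ and $j$, let $r(i,j)$ be the number of $t$ for which a $t$-link joins an outer location of $i$ to a location of $j$. Let $\chi(i,j)$ be $1$ if there is a double link between them, and $0$ otherwise. Define the *cost*
$$w(i,j)=\chi(i,j)+\epsilon\max\bigl(1,\,2r(i,j)-1\bigr).$$
The cost of a rooted tree in $H$ is the sum of $w(i,j)$ over its edges, directed away from the root. We need three events.

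- $\mathcal B$: a link joins two locations of one source, or two links between the same two sources have different offsets or disjoint blocks.
- $\mathcal C$: $H$ contains a rooted tree of cost greater than $\alpha$.
- $\mathcal D$: there are a source $j$ and a rooted tree $T$ in $H-j$, possibly a single vertex, with three properties. Every edge of $T$ has cost at least $1$. There is a double link from $j$ to a vertex of $T$. For every $t$, there is a $t$-link from an outer location of $j$ to a vertex of $T$.

**Lemma 5.** *W.h.p., none of $\mathcal B$, $\mathcal C$, $\mathcal D$ occurs.*

*Proof.* There are $O(n)$ potential links within a given source or between two given sources. By Lemma 3,
$$\Pr(\mathcal B)=O\bigl(mn2^{-b}+m^2n^22^{-2b}\bigr)=O(n^{-\epsilon}).$$

Consider $r\ge1$ blocks of different shapes, placed at outer locations of one source. Their starting points are pairwise at least $\Delta-2Q$ apart. Since $\Delta\le b$, the number of positions they cover is at least
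$$b+(r-1)(\Delta-2Q).\tag{2}$$

Fix $i\ne j$ and condition on $\mathbf x_i$. We bound the probability that $i$ and $j$ are adjacent, that all their links have one offset, and that $r(i,j)=r$ and $\chi(i,j)=\chi$.

There are $O(n^{1-\chi})$ choices for the offset. If $r\ge1$, there are then $O(1)$ choices for the $r$ shapes and outer locations of $i$, and the number of symbols of $\mathbf x_j$ that they prescribe is at least (2). If $r=0$, there are $O(1)$ choices for one link, which prescribes $b$ symbols. Using $\delta\ge2\epsilon$ when $r\ge2$, and writing $w$ for the resulting cost, the probability is
$$O\bigl(n^{1-\chi-(\alpha+1+\epsilon)-2\epsilon\max(r-1,0)}\bigr)=O(n^{-w}/m).$$

Now fix a rooted tree of bounded size with prescribed edge costs summing to $W$. Expose its sources from the root outward. The expected number of its copies in $H$, with one offset per edge, is
$$O(mn^{-W}).\tag{3}$$

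Every edge costs at least $\epsilon$. By deleting leaves, we may assume that a tree witnessing $\mathcal C$ has at most $\lfloor\alpha/\epsilon\rfloor+1$ edges. There are finitely many such trees and cost assignments, each with $W>\alpha$. Hence $\Pr(\mathcal C\cap\bar{\mathcal B})\to0$. Moreover, given $\bar{\mathcal C}$, every component of $H$ has at most $1+\alpha/\epsilon$ vertices.

For $\mathcal D\cap\bar{\mathcal B}\cap\bar{\mathcal C}$, the number $v$ of vertices of $T$ is therefore bounded. By (3), the expected number of choices for $T$ is $O(mn^{-(v-1)})$. Condition on the sources in $T$, and choose $j$ in at most $m$ ways.

Each vertex of $T$ has at most one offset to $j$, and for the vertex with the double link this offset takes $O(1)$ values. So the required links can be specified in $O(n^{v-1})$ ways. By (2), they prescribe at least $\lambda\log n-O(1)$ symbols of $\mathbf x_j$. Thus
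$$\Pr(\mathcal D\cap\bar{\mathcal B}\cap\bar{\mathcal C})=O(m^2n^{-\lambda}),$$
which tends to $0$ by (1). ∎

**Lemma 6.** *Suppose $\bar{\mathcal B}$, $\bar{\mathcal C}$ and $\bar{\mathcal D}$ hold. If candidates $\mathbf z_1,\dots,\mathbf z_m$, one for each source, produce $\mathcal Y$, then all of them are true.*

*Proof.* Let $J$ be the set of $i$ for which $\mathbf z_i$ is not true, and suppose $J\ne\emptyset$. For each $i\in J$ we choose outer locations $(i,a^+)$ and $(i,a^-)$ as follows.

(a) Suppose $\mathbf z_i$ and $\mathbf x_i$ differ at a position $p$ that both occupy. Set $a^+=a^-=p$ if $p<Q$, and $a^+=a^-=p-\ell+1$ otherwise. Every shape contains $0$ and $\ell-1$, so the two strings have different windows there in every shape.

(b) Otherwise, $\mathbf z_i$ occupies $[1+e:n+e]$ with $e\ne0$. Choose $a^+$ where only $\mathbf z_i$ has windows, and $a^-$ where only $\mathbf x_i$ has windows. These locations are at opposite ends.

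*Count model.* Fix $t$. From the two equal multisets of $S_t$-windows, cancel the windows at all locations where source and candidate agree. Every remaining window is at an outer location of a member of $J$.

For $i\in J$, the word $\mathbf z_i[a^++S_t]$ remains, so it equals a remaining source window at a different location. By $\bar{\mathcal B}$, every member of $J$ thus has a double $t$-link to another member of $J$, for every $t$.

Take a component of the graph that the double links form on $J$. Let $j$ be a leaf of a spanning tree of this component, and let $T$ be the rest of that tree. Then $j$ and $T$ witness $\mathcal D$, a contradiction.

*Set model.* For $i\in J$ and each $t$, equality of the sets gives locations $(j,c)\ne(i,a^+)$ and $(j',c')\ne(i,a^-)$ with
$$\mathbf z_i[a^++S_t]=\mathbf x_j[c+S_t],\qquad \mathbf x_i[a^-+S_t]=\mathbf z_{j'}[c'+S_t].$$
Both equalities yield $t$-links from outer locations of $i$, and $j,j'\ne i$ by $\bar{\mathcal B}$. We call $j$ and $j'$ the two *partners* of $i$ for $t$.

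Suppose $j=j'$. By $\bar{\mathcal B}$, the two links have intersecting blocks and the same offset. So we are in case (a), and $c=c'$. Then $\mathbf x_j$ and $\mathbf z_j$ have different windows at $c$, which gives
$$j\in J\quad\text{and}\quad\chi(i,j)=1.\tag{4}$$

Fix $i\in J$. Let $T$ be a spanning tree of its component in $H$, rooted at $i$ and containing all edges at $i$. Let $\nu(j)$ be the number of the $2d$ partners of $i$ that equal $j$. We claim that, for each neighbor $j$ of $i$, the edge $(i,j)$ and the edges below $j$ together cost at least $\epsilon\nu(j)$.

If $j$ is never both partners for the same $t$, then $\nu(j)\le r(i,j)$, so $w(i,j)\ge\epsilon\nu(j)$. Otherwise, (4) and $\nu(j)\le2r(i,j)$ give
$$w(i,j)\ge1+\epsilon(\nu(j)-1).$$
This proves the claim if $\epsilon\le1$.

If $\epsilon>1$, every edge of $T$ costs at least $1$. Since $j\in J$, it has a $t$-link from an outer location for every $t$, and it has a double link to $i$. If $j$ were a leaf, then $j$ and $T-j$ would witness $\mathcal D$. So $j$ has a child, and that edge adds at least $\epsilon$. The claim follows.

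Summing over $j$, the tree $T$ costs at least $2d\epsilon>\alpha$. This contradicts $\bar{\mathcal C}$. ∎

### D. The decoder

The decoder computes $\mathcal W$ and lists the full walks, stopping if it finds more than $m$. To do so, it tabulates which nodes can reach a node of out-degree $0$ in each number of steps up to $n$. A depth-first search guided by this table takes polynomial time per walk. By Lemma 4, the output is w.h.p. the list of cores.

Next, let $Z_i$ be the set of pairs $(t,\mathbf y)$ such that $\mathbf y$ occurs as an $S_t$-window of a candidate for $i$ at a place not contained in the core. Join $i$ and $j$ if $Z_i\cap Z_j\ne\emptyset$. This graph can be computed from the cores and is a subgraph of $H$. The decoder gives up if a component has more than $1+\alpha/\epsilon$ vertices.

For each component, the decoder tries all $O(1)$ choices of candidates. It keeps a choice that, together with the windows inside all the cores, gives the observed presence or multiplicity of every pair in the sets $Z_i$ of that component. The true choice passes this test. Each pair $(t,\mathbf y)$ is affected by at most one component, so the choices kept together produce $\mathcal Y$. By Lemmas 5 and 6, the output is $\mathcal X$ w.h.p.

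It remains to deduce uniqueness. The sources are distinct w.h.p., and given this, $\mathcal X$ is uniform over the $m$-subsets of $\{0,1\}^n$. In any class of two or more subsets that produce the same $\mathcal Y$, our decoder is wrong on at least half. Hence
$$\Pr(\mathcal Y\text{ does not reconstruct }\mathcal X)\le2\Pr(\text{decoding error})+o(1)\to0.$$
This proves the first part of Theorem 1.

## V. Outer Bound to Feasibility Region

We now consider an arbitrary design with weights at most $\beta\log n$, and give three obstructions. W.h.p. any two sources differ in at least three positions. Changing one symbol in each of one or two sources then gives a different set of $m$ distinct strings.

**Counting: $\beta<\alpha+1$.** This is the standard bound, as in [7]. In either model, $\mathcal Y$ takes at most $(mn+1)^{dn^\beta}=2^{o(mn)}$ values, and each value reconstructs at most one set. There are $\binom{2^n}{m}=2^{(1-o(1))mn}$ equally likely sets, so reconstruction fails w.h.p.

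**Exchanging last symbols: $d=1$ and $\beta<2\alpha$.** Let $k=|S_1|$. For $i<j$, consider the event that the last windows of $\mathbf x_i$ and $\mathbf x_j$ differ exactly in their final symbol. These events are pairwise independent, and each has probability $2^{-k}$. Since $\binom m22^{-k}\to\infty$, Chebyshev's inequality shows that one of them occurs w.h.p.

The last symbol of a source is read only by its last window. Flipping the last symbols of $\mathbf x_i$ and $\mathbf x_j$ therefore exchanges two windows, and leaves $\mathcal Y$ unchanged in both models.

**Masking a last symbol: set model, $\alpha>0$ and $\beta<\alpha+1+\frac{\alpha}{2d}$.** Choose $0<\epsilon<\alpha/(2d)$ with $\beta\le\alpha+1+\epsilon$, and let $k=\lfloor(\alpha+1+\epsilon)\log n\rfloor$.

We may assume that all weights equal $k$. Indeed, we can fill gaps in a shape of span at least $k$, and replace any shorter shape by $[0:k-1]$. The old observation is a function of the new one.

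We may also assume that each shape has at least $n/k$ windows per source. This holds if the spans are at most $n/2$. If $d=1$ and there are fewer windows, some position is never read, and reconstruction fails w.h.p.

A window overlaps at most $k^2$ windows of the same shape, including itself. So, for each shape, each source has at least $n/k^3$ pairwise disjoint windows.

Form $2d+1$ disjoint groups of $m'=\lfloor m/(2d+1)\rfloor$ sources. One is a test group, and the others are indexed by $(t,v)\in[1:d]\times\{0,1\}$. Disjoint $S_t$-windows of group $(t,v)$ give a list $L_{t,v}$ of $M=m'\lceil n/k^3\rceil$ independent uniform words. A given word appears in this list with probability
$$\theta=1-(1-2^{-k})^M=n^{-\epsilon+o(1)}.$$
Two distinct words both appear with probability at most $\theta^2$, because $(1-2\cdot2^{-k})^M\le(1-2^{-k})^{2M}$.

For $i$ in the test group, let $\mathbf u_{i,t}$ be the last $S_t$-window of $\mathbf x_i$ with its final symbol deleted. Let $I_i$ indicate that the concatenation $\mathbf u_{i,t}v$ appears in $L_{t,v}$ for all $t$ and $v$. If $I_i=1$, flipping the last symbol of $\mathbf x_i$ does not change $\mathcal Y$, since other sources supply both the old and the new last window of every shape.

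The lists are independent of each other and of the test group, so
$$\pi:=\mathbb E[I_i]=\theta^{2d}=n^{-2d\epsilon+o(1)}.$$
For $i\ne j$, the probability that $\mathbf u_{i,t}=\mathbf u_{j,t}$ for some $t$ is at most $d2^{1-k}$. Conditioning on $\mathbf x_i$ and $\mathbf x_j$ gives $\mathbb E[I_iI_j]\le\pi^2+d2^{1-k}\pi$. By Chebyshev's inequality,
$$\Pr\Bigl(\sum_iI_i=0\Bigr)\le\frac1{m'\pi}+\frac{d2^{1-k}}{\pi},$$
which tends to $0$ since $2d\epsilon<\alpha$.

For $d\ge2$ we have $2\alpha/d<\alpha+1$, so the three obstructions cover every $\beta<\beta^*$. This completes the proof of Theorem 1.

*Proof of Corollary 1.* Only the case $\sigma<2\alpha+1$ remains, and here we use the suffix exchange of [1], [6]. Let $\ell=\lfloor\sigma\log n\rfloor$, and take $\Theta(n/\ell)$ disjoint intervals of length $\ell$ in the middle half of $[1:n]$.

The events that two given sources agree on a given interval are pairwise independent. The expected number that occur is $\Theta(m^2n2^{-\ell}/\ell)\to\infty$, so one occurs w.h.p. Exchanging the two suffixes after that interval preserves the multiset of windows of every shape of span at most $\ell$. W.h.p. the sources have distinct first quarters and distinct last quarters, so the result is a different set of $m$ distinct strings. ∎

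## VI. Concluding Remarks

We have determined, to first order, how many symbols a probe must read to reconstruct a pool of uniform binary sequences, when a fixed number of shapes of span at most $n/2$ may be chosen freely. Gaps remove the repeat obstructions that limit contiguous $k$-mers. Any excess over the counting bound is caused by a bounded number of symbols at the ends of each source.

The results are asymptotic. The constant $Q$ is very large, so our decoder is not a practical algorithm, and we do not treat the boundary $\beta=\beta^*$. For $0<\alpha<1$, our span matches the inner bound of [1], but we do not show that it is the smallest possible. Natural next steps are a number of shapes that grows with $n$, non-uniform sources, and noisy observations.

## Appendix A: Proof of Lemma 1

Extending a string only adds alignments, so it suffices to consider $\mathbf z\in\{0,1\}^{2\ell}$. A *hit* is a triple $(a,i,c)$ with $\mathbf z[a+S]=\mathbf x_i[c+S]$, and its offset is $c-a$. Two hits are *separated* if they use different sources or their values of $c$ differ by at least $\ell$. Fix integers $R>2\sigma/\epsilon$ and $D>5\sigma/\epsilon$.

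We first show that the hits lie in few intervals. For fixed $\mathbf z$, any $R$ pairwise separated triples are all hits with probability $2^{-kR}$. The probability that some $\mathbf z$ has $R$ pairwise separated hits is therefore at most
$$2^{2\ell}\bigl(2\ell\,mn\,2^{-k}\bigr)^R\le n^{2\sigma-R\epsilon+o(1)}\to0.$$
So, w.h.p., a maximal separated family of hits has fewer than $R$ members for every $\mathbf z$. The source window of every hit then lies in one of fewer than $R$ source intervals, each of length at most $3\ell$.

We next show that each interval supports few offsets. Fix $D^2$ triples $(a_u,i,c_u)$ with distinct offsets whose source windows lie in one interval of length at most $3\ell$. There are $n^{\alpha+1+o(1)}$ such choices.

Form a bipartite graph by joining position $a_u+s$ of $\mathbf z$ to position $c_u+s$ of $\mathbf x_i$, for all $u$ and all $s\in S$. The offsets are distinct, so this is a simple graph with $D^2k$ edges and maximum degree at most $D^2$.

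Call a source position *heavy* if its degree is at least $D$. The other source positions carry at most $3\ell D$ edges, so at least $k-3\ell/D$ positions are heavy. A component containing a heavy position contains at least $D$ positions of $\mathbf z$, so there are at most $2\ell/D$ such components.

If some $\mathbf z$ makes all the triples hits, then $\mathbf x_i$ is constant on the heavy positions of each component. This condition does not involve $\mathbf z$, and its probability is at most $2^{-(k-5\ell/D)}$. The union bound over the triples gives
$$n^{\alpha+1+o(1)}\,2^{-(k-5\ell/D)}\le n^{-\epsilon+5\sigma/D+o(1)}\to0.$$
Hence, w.h.p., each of the intervals supports fewer than $D^2$ alignments of $\mathbf z$. The lemma follows with $K=RD^2$. ∎

## Appendix B: Proof of Lemma 3

View each required equality of two symbols as an edge between their positions. If $N$ distinct edges form a forest, the equalities all hold with probability $2^{-N}$.

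A single substring equality gives $h$ edges. They form a matching if the sources differ, and a union of disjoint paths if both substrings lie in one source. This proves the first claim.

Two equalities between $\mathbf x_i$ and $\mathbf x_j$ give two matchings. If they have the same offset and disjoint intervals, their union is a matching. If their offsets are $e\ne e'$, they share no edge, and any cycle would alternate between them. Every two steps along such a cycle would move the position in $\mathbf x_i$ by the same nonzero amount, so the cycle could not close. In both cases the $2h$ edges form a forest. ∎
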